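\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}

\title{Being a maximum among random vectors of growing size:\\
an exact almost sure criterion and a threshold for many vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ independent copies of a random vector with $k_n$ coordinates, and call one of them a maximum if none of the others is at least as large in every coordinate. For iid non-degenerate coordinates, Jacobovic and Zuk proved that the first vector is almost surely a maximum (resp.\ not a maximum) for all large $n$ if $k_n/\log n$ stays above (resp.\ below) a constant $1/\gamma$ by a fixed margin. We replace these sufficient conditions by necessary and sufficient ones, valid for every sequence $(k_n)$. They take the form of an integral test that involves only the probabilities of being a maximum. The same test holds for dependent and non-identically distributed coordinates, provided that they are uniformly non-degenerate functions of a Markov chain with transition densities bounded away from zero and infinity. It also holds for weak maxima when $k_n\to\infty$. In addition, for iid coordinates with any non-degenerate distribution and every $\theta\in[0,1]$, we find the critical value of $k_n/\log n$ above which $n^{\theta+o(1)}$ prescribed vectors are all maxima.
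\end{abstract}

\section{Introduction}
Take $n$ independent copies of a random vector with $k$ real coordinates. One of them is a (strong) maximum if none of the others is at least as large in every coordinate, and $p_{k,n}$ denotes the probability that the first vector has this property. More vectors make the property less likely, and more coordinates make it more likely. Jacobovic and Zuk \cite{JZ} located the balance for iid coordinates with a non-degenerate distribution function $F$. They found a constant $\gamma=\gamma_F$ such that the indicator of the first vector being a maximum tends almost surely to $1$ if $\liminf k_n/\log n>1/\gamma$, and to $0$ if $\limsup k_n/\log n<1/\gamma$. The problem they posed was to describe this indicator along a general sequence $(k_n)$. Their theorem leaves open, in particular, all sequences with $k_n\sim\gamma^{-1}\log n$.

The present work strengthens that theorem in two ways. Theorem \ref{thm:main} gives a necessary and sufficient condition for each of the two limits, with no assumption on $(k_n)$. The condition is the finiteness of one explicit functional of the numbers $p_{k_n,n}$. It keeps the same form when the coordinates are uniformly non-degenerate functions of a Markov chain whose transition densities are bounded away from $0$ and $\infty$. The chain may be inhomogeneous, in which case a constant $\gamma$ need not exist. For iid coordinates the condition shows, for instance, that along
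\begin{equation}\label{eq:intro}
k_n=\frac{\log n}{\gamma}\pm\frac{\sigma}{\gamma^{3/2}}\sqrt{\log n\,(2\log_3n+a\log_4n)}+O(1)
\end{equation}
the indicator converges almost surely if and only if $a>3$. Here $\sigma=\sigma_F$ is an explicit constant and $\log_j$ is the $j$-fold iterated logarithm. Theorem \ref{thm:main} also shows that weak maxima have the same transition when $k_n\to\infty$. This was observed numerically for Bernoulli coordinates in \cite{JZ} and left open there. Theorem \ref{thm:many} concerns iid coordinates and replaces the single vector by $n^{\theta+o(1)}$ vectors, $0\le\theta\le1$. It gives the critical value $c_\theta$ of $k_n/\log n$ for all of them to be maxima. The theorem of \cite{JZ} is contained in the case $\theta=0$.

For fixed $k$ and continuous $F$, the mean, the variance and the limit law of the number of maxima are known \cite{BS,BCHL,BDHT}. Apart from \cite{JZ}, the results we know for growing $k$ also assume independent continuous coordinates. Hwang \cite{Hwang} obtained uniform first order asymptotics of $p_{k,n}$, including a Gaussian approximation near $k=\log n$. The threshold $k=2\log n/\log2$ for all $n$ vectors to be maxima goes back to Bollob\'as and Brightwell \cite{BB}. Ilienko and Jin \cite{IJ} proved a Poisson limit for the number of non-maxima at this threshold, and Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM} found Gaussian and stable limits below it. These distributional results do not decide almost sure convergence in the critical range of Theorem \ref{thm:main}. For $\theta=1$ and continuous $F$ they locate the transition more finely than Theorem \ref{thm:many}, which is a first order result for every $\theta$ and every non-degenerate $F$.

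Several ideas in the proofs come from other problems. The comparison of a waiting time with the reciprocal of a conditional probability, followed by an invariance principle, is taken from string matching \cite{Kon,DK}. The invariance principle is proved by the martingale method of \cite{PS}; see \cite{Haf} for related results on inhomogeneous chains. The Gaussian step is a variant of the Kolmogorov--Erd\H{o}s test \cite{Erdos}. Qualls \cite{Qualls} proved such a test for arbitrary times and a nondecreasing boundary. Our boundary need not be monotone, so we include a proof. The entropy constraints behind Theorem \ref{thm:many} are of the kind found by Arratia and Waterman \cite{AW} in sequence matching, and its upper bound uses a device of Gallager \cite{Gal}.

Section \ref{sec:model} sets up the model and states the results. Section \ref{sec:examples} works them out for continuous, Bernoulli and non-identically distributed coordinates. The two theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.

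\section{Model description and the main results}\label{sec:model}
We write $\wedge$ and $\vee$ for minimum and maximum, $\lambda$ for Lebesgue measure, $\Phi$ for the standard normal distribution function and $\Pb\equiv1-\Phi$. Positive constants $c,C$ may change from line to line. The constant in an almost sure $O(\cdot)$ bound may be random.

\subsection{Strong and weak maxima}
For $x,y\in\mathbb{R}^k$, write $x\preceq y$ if $x_j\le y_j$ for all $j$, and $x\prec y$ if moreover $x\ne y$. Given an array $\{X_{ij};i,j\ge1\}$, put $X_i^k\equiv(X_{i1},\ldots,X_{ik})$. The indices of the strong and of the weak maxima among the first $n$ vectors form the sets
\begin{align*}
\cP_{k,n}&\equiv\{i\le n;\ X_i^k\not\preceq X_l^k\text{ for all }l\le n,\ l\ne i\},\\
\cQ_{k,n}&\equiv\{i\le n;\ X_i^k\not\prec X_l^k\text{ for all }l\le n\}.
\end{align*}
Thus $\cP_{k,n}\subseteq\cQ_{k,n}$ and $p_{k,n}=P(1\in\cP_{k,n})$.

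\subsection{Problem description}
The rows of the array are iid and satisfy the following assumption.

\medskip\noindent\textbf{Assumption A.}
$X_{ij}=f_j(\xi_{ij})$, where the $f_j:[0,1]\to\mathbb{R}$ are Borel functions and $(\xi_{ij})_{j\ge0}$, $i\ge1$, are independent copies of a Markov chain on $[0,1]$ started at $0$. The $j$th step of the chain has a transition density $g_j$ with respect to $\lambda$, and for some $b\in(0,1)$,
\begin{equation}\label{eq:A}
b\le g_j(u,v)\le b^{-1},\qquad\lambda(f_j=x)\le1-b\qquad\text{for all }j,u,v,x.
\end{equation}

Taking $g_j\equiv1$ and a quantile function for $f_j$ gives iid coordinates with any non-degenerate distribution function $F$. We call this \emph{the iid case}. (For degenerate $F$ there are no strong maxima when $n\ge2$.) Assumption A also covers independent coordinates with different distributions whose atoms have masses bounded away from $1$. A dependent example is any non-constant function of a stationary finite Markov chain with a positive transition matrix.

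We ask exactly which sequences $(k_n)$ make $\ind_{\cP_{k_n,n}}(1)$ converge almost surely to $1$ or to $0$, and how the threshold moves when many vectors are required to be maxima.

\subsection{Main results}
Let $s_n\equiv\log\log n$ for $n\ge3$. Let $h(x)\equiv x\log(e/x)$, with $h(0)=0$, and note that $h$ increases from $0$ to $1$ on $[0,1]$. For a sequence $\varepsilon=(\varepsilon_n)_{n\ge3}$ in $[0,1]$ define
\begin{equation}\label{eq:I}
J_n\equiv\Big\{s\in\mathbb{R};\ |s-s_n|<\frac1{\log(e/\varepsilon_n)}\Big\},\qquad
I(\varepsilon)\equiv\int_{\mathbb{R}}\sup_{n\ge3}\big[h(\varepsilon_n)\ind_{J_n}(s)\big]\,ds,
\end{equation}
where $J_n=\emptyset$ if $\varepsilon_n=0$. So each $n$ contributes a rectangle of area $2\varepsilon_n$, and $I(\varepsilon)$ is the area of the union of these rectangles. We also write $I(\varepsilon_n)$ for $I(\varepsilon)$.

In the iid case let $X\sim F$, $S(x)\equiv P(X\ge x)$ and
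\begin{equation}\label{eq:z}
\gamma\equiv-E\log S(X),\qquad\sigma^2\equiv\operatorname{Var}\log S(X),\qquad
z_{k,n}\equiv\frac{\gamma k-\log n}{\sigma\sqrt{\gamma^{-1}\log n}}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption A holds. Let $(k_n)$ be any sequence of positive integers and put $p_n\equiv p_{k_n,n}$.
\begin{description}
\item[(a)] If $I(1-p_n)<\infty$, then $\ind_{\cP_{k_n,n}}(1)\to1$ a.s. Otherwise, a.s., $1\notin\cP_{k_n,n}$ for infinitely many $n$.
\item[(b)] If $I(p_n)<\infty$, then $\ind_{\cP_{k_n,n}}(1)\to0$ a.s. Otherwise, a.s., $1\in\cP_{k_n,n}$ for infinitely many $n$.
\item[(c)] In the iid case, $\sup_{k\ge1}|p_{k,n}-\Phi(z_{k,n})|=O((\log n)^{-1/10})$, and $p_n$ may be replaced by $\Phi(z_{k_n,n})$ in (a) and (b).
\item[(d)] For every $k\ge1$,
\[
P\big(1\in\cQ_{k,n}\setminus\cP_{k,n}\text{ for some }n\big)\le(1-b^6/2)^k.
\]
If $k_n\to\infty$, then (a) and (b) hold for $\cQ_{k_n,n}$ in place of $\cP_{k_n,n}$, with the same $p_n$.
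\end{description}
\end{theorem}

For regular sequences the criterion becomes a series.

\begin{corollary}\label{cor:series}
In the iid case, let $\varphi_n\ge1$ be nondecreasing, fix a sign, and let the positive integers $k_n$ satisfy
\[
k_n=\gamma^{-1}\log n\pm\sigma\gamma^{-3/2}\varphi_n\sqrt{\log n}+O(1).
\]
Then $\ind_{\cP_{k_n,n}}(1)$ tends a.s.\ to $1$ (for the sign $+$) or to $0$ (for the sign $-$) if and only if
\[
\sum_{n\ge3}\frac{\varphi_ne^{-\varphi_n^2/2}}{n\log n}<\infty.
\]
For the sequences \eqref{eq:intro} this means $a>3$.
\end{corollary}

For the second theorem, which concerns the iid case, put
\[
\kappa_+(t)\equiv-\log E\,S(X)^t,\qquad\kappa_-(t)\equiv-\log E\,F(X)^t,
\]
and for $\theta\in[0,1]$ define
\begin{equation}\label{eq:ctheta}
c_\theta\equiv\inf_{0<t\le1}\ \Big[\frac{\theta+t}{\kappa_+(t)}\wedge\frac{1+\theta t}{\kappa_-(t)}\Big].
\end{equation}

\begin{theorem}\label{thm:many}
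Consider the iid case. Let $k_n$ and $r_n\le n$ be positive integers with $\log r_n/\log n\to\theta\in[0,1]$.
\begin{description}
\item[(a)] If $\liminf k_n/\log n>c_\theta$, then a.s.\ $\{1,\ldots,r_n\}\subseteq\cP_{k_n,n}$ for all large $n$.
\item[(b)] If $\limsup k_n/\log n<c_\theta$, then a.s.\ $\{1,\ldots,r_n\}\not\subseteq\cP_{k_n,n}$ for all large $n$.
\end{description}
\end{theorem}

\subsection{The constants and the functional $I$}\label{sec:I}
Since $P(S(X)\le y)\le y$ for $y\in[0,1]$, the variable $-\log S(X)$ has all moments and is smaller than any given positive number with positive probability. It does not vanish a.s., because $F$ is non-degenerate. Hence $\gamma,\sigma\in(0,\infty)$. By Jensen's inequality $\kappa_+(t)\le\gamma t$, and $\kappa_+(t)/t\to\gamma$ as $t\downarrow0$. Moreover $0<\kappa_-(t)\le\kappa_-(1)=\kappa_+(1)\le\gamma$ for $t\in(0,1]$. Therefore $c_\theta\ge c_0=1/\gamma$, and Theorem \ref{thm:many} with $r_n=1$ is the theorem of \cite{JZ}.

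For a real sequence $u=(u_n)$ tending to infinity, let $I_u$ be defined as in \eqref{eq:I}, with the centres $u_n$ in place of $s_n$.

\begin{proposition}\label{prop:I}
Let $\varepsilon,\varepsilon'$ be sequences in $[0,1]$.
\begin{enumerate}
\item If $I(\varepsilon)<\infty$ and $\varepsilon_n'\le C(\varepsilon_n+s_n^{-2})$ for all large $n$, then $I(\varepsilon')<\infty$.
\item If $u_n=\chi(s_n)$ for a bi-Lipschitz bijection $\chi$ of $\mathbb{R}$, then $I_u(\varepsilon)<\infty$ if and only if $I(\varepsilon)<\infty$.
\item If $\varepsilon$ is nonincreasing, then $I(\varepsilon)<\infty$ if and only if $\sum_nh(\varepsilon_n)/(n\log n)<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have
\[
I(\varepsilon)=\int_0^1\lambda\Big(\bigcup_{n:\,h(\varepsilon_n)>y}J_n\Big)\,dy.
\]
Dilating each interval of a family about its centre by a factor $K\ge1$ multiplies the measure of the union by at most $K$. Indeed, each dilated interval lies in the dilation of its connected component in the union.

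1. Replacing $\varepsilon_n$ by $(K\varepsilon_n)\wedge1$ multiplies the heights by at most $K$ and the radii by at most $1+\log K$, so it preserves finiteness. So does changing finitely many terms. Furthermore, $I$ is monotone and $I(\varepsilon\vee\delta)\le I(\varepsilon)+I(\delta)$. It remains to note that for $\delta_n\equiv1\wedge s_n^{-2}$ the integrand in \eqref{eq:I} is at most $h((s-1)^{-2})$ for $s\ge2$, so $I(\delta)<\infty$.

2. Let $K$ be a Lipschitz constant of both $\chi$ and $\chi^{-1}$. The interval with centre $u_n$ and radius $\rho$ lies in the image under $\chi$ of the interval with centre $s_n$ and radius $K\rho$. Hence $I_u\le K^2I$, and likewise $I\le K^2I_u$.

3. Replacing $\varepsilon$ by $\varepsilon\vee\delta$ affects neither condition. For large $n$ the radius of $J_n$ then exceeds $s_n-s_{n-1}\sim1/(n\log n)$. Let $\psi\equiv h(\varepsilon_n)$ on $(s_{n-1},s_n]$. For large $s$ the integrand in \eqref{eq:I} lies between $\psi(s)$ and $\psi(s-1)$, and the claim follows.
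\end{proof}

Corollary \ref{cor:series} follows from Theorem \ref{thm:main}(c) and parts 1 and 3, because $z_{k_n,n}=\pm\varphi_n+O((\log n)^{-1/2})$ and $h(\Pb(\varphi))\asymp\varphi e^{-\varphi^2/2}$ for $\varphi\ge1$. In comparison, the hypotheses of \cite{JZ} require $|z_{k_n,n}|\ge c\sqrt{\log n}$.

\section{The effect of the distribution of the coordinates}\label{sec:examples}

\subsection{Continuous distribution}
For continuous $F$, both $S(X)$ and $F(X)$ are uniform. Thus $\gamma=\sigma=1$ and $z_{k,n}=(k-\log n)/\sqrt{\log n}$, in agreement with \cite{Hwang}. Convergence to $1$ in probability only needs $z_{k_n,n}\to\infty$, whereas almost sure convergence fails even for $k_n=\lceil\log n+\sqrt{2\log n\log_3n}\,\rceil$.

The series in Proposition \ref{prop:I} cannot replace $I$ for general sequences. To see this, let $a>0$ and $n_j\equiv\lceil\exp(\exp(j^2))\rceil$. Put $k_n\equiv\lceil2\log n\rceil$, except that
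\[
k_{n_j}\equiv\big\lceil\log n_j+\sqrt{a\log j\,\log n_j}\,\big\rceil.
\]
Then $p_n\to1$ and $\sum_nh(1-p_n)/(n\log n)<\infty$ for every $a$. The intervals $J_{n_j}$ are disjoint, so by Theorem \ref{thm:main} almost sure convergence holds exactly when $\sum_j\Pb(\sqrt{a\log j})<\infty$, that is, when $a>2$. Note also that $z_{k_{n_j},n_j}/\sqrt{2\log_3n_j}\to\sqrt a/2$. For $2<a<4$ the indicator therefore converges although $k_n$ falls infinitely often below the iterated logarithm curve.

In Theorem \ref{thm:many} we have $\kappa_\pm(t)=\log(1+t)$ and $\theta+t\le1+\theta t$. Minimizing $(\theta+t)/\log(1+t)$ gives
\[
c_\theta=\begin{cases}
\text{the root }c\in[1,2]\text{ of }\ c\log c-c+1=\theta,&0\le\theta\le2\log2-1,\\
(1+\theta)/\log2,&2\log2-1\le\theta\le1.
\end{cases}
\]
This curve joins the threshold $1$ of \cite{Hwang,JZ} to the threshold $2/\log2$ of \cite{BB,IJ}.

\subsection{Bernoulli distribution}
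For Bernoulli$(p)$ coordinates, $\gamma=p\log(1/p)$ and $\sigma^2=p(1-p)\log^2p$. By Theorem \ref{thm:main}(d), the probabilities of being a weak and a strong maximum differ by an amount exponentially small in $k$, uniformly in $n$. The requirement $k_n\to\infty$ in that part cannot be dropped. For fixed $k$, the first vector equals $(1,\ldots,1)$ with probability $p^k$, and it is then a weak maximum for every $n$.

Here $\kappa_+(t)=-\log(1-p+p^{1+t})$ and $\kappa_-(t)=-\log(p+(1-p)^{1+t})$. As $p\downarrow0$ we have $\kappa_+(t)\sim p$ for each fixed $t>0$. Since $1/\kappa_+(1)\le c_1\le(1+t)/\kappa_+(t)$, it follows that $c_1\sim1/p$. On the other hand, the expected number of comparable pairs tends to zero only once $k_n/\log n$ reaches $2/\kappa_+(1)\sim2/p$. Thus counting pairs gives the correct threshold for continuous $F$, but it can overestimate the threshold by a factor close to $2$ when $F$ has atoms.

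\subsection{Coordinates with different distributions}
Let the coordinates be independent, and alternately uniform and Bernoulli$(p)$ on blocks whose lengths grow very fast. Then the ratio $m_k/k$, with $m_k$ defined in \eqref{eq:W} below, has both $1$ and $p\log(1/p)$ as limit points. By \eqref{eq:clt}, for every $c$ strictly between $1$ and $1/(p\log(1/p))$, the sequence $p_{\lceil c\log n\rceil,n}$ has both $0$ and $1$ as limit points. So there is no critical value of $k_n/\log n$, while parts (a) and (b) of Theorem \ref{thm:main} apply unchanged.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}
We first prove the test for a Gaussian process, and then couple the sample with that process. If $B$ is a standard Brownian motion, we call $U(s)\equiv e^{-s/2}B(e^s)$ an Ornstein--Uhlenbeck process. It is stationary, with covariance $e^{-|s-s'|/2}$.

\begin{lemma}\label{lem:gauss}
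Let $u_n\to\infty$, let $(z_n)$ be any real sequence and put $\varepsilon_n\equiv\Pb(z_n)$. Then $P(U(u_n)\ge z_n\text{ i.o.})$ equals $0$ if $I_u(\varepsilon)<\infty$, and equals $1$ otherwise.
\end{lemma}

\begin{proof}
Put $E_n\equiv\{U(u_n)\ge z_n\}$. The tail $\sigma$-field of $B$ is trivial, so $P(E_n\text{ i.o.})\in\{0,1\}$. If $z_n\not\to\infty$, then $\varepsilon_n\ge c$ along a subsequence. In that case $I_u(\varepsilon)=\infty$ and $P(E_n\text{ i.o.})\ge c$, as required. We may therefore assume that $z_n\to\infty$ and, discarding finitely many terms, that $z_n\ge1$. The intervals $J_n$, now centred at $u_n$, have lengths $|J_n|\asymp z_n^{-2}$. We use the standard bounds
\begin{equation}\label{eq:mills}
\Pb(z-A/z)\le C_A\Pb(z),\qquad\Pb(w)\le\Pb(z)e^{-(w^2-z^2)/2}\qquad(w\ge z\ge1,\ A>0).
\end{equation}

Go through the indices in order of nondecreasing $z_n$, and keep an index if its interval is disjoint from those kept earlier. Let $\cK$ be the set of kept indices. For every $n$ there is $m\in\cK$ with $z_m\le z_n$ and $J_m\cap J_n\ne\emptyset$. Then $J_n\subseteq3J_m$, where $3J_m$ is the concentric interval of triple length. Since $h(\varepsilon_m)|J_m|=2\varepsilon_m$,
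\[
2\sum_{m\in\cK}\varepsilon_m\le I_u(\varepsilon)\le6\sum_{m\in\cK}\varepsilon_m.
\]

Suppose that the sum converges. With $d\equiv3|J_m|$, stationarity, the reflection principle and \eqref{eq:mills} give
\[
P\Big(\sup_{3J_m}U\ge z_m\Big)\le P\Big(\sup_{t\le e^d}B(t)\ge z_m\Big)=2\Pb(z_me^{-d/2})\le C\varepsilon_m.
\]
So a.s.\ only finitely many of these events, $m\in\cK$, occur. Each $E_n$ implies one of them with $u_n\in3J_m$, and each $3J_m$ contains $u_n$ for only finitely many $n$. Hence $P(E_n\text{ i.o.})=0$.

Suppose that the sum diverges. For distinct $m,n\in\cK$ with $x\equiv z_m\le y\equiv z_n$, put $\Delta\equiv|u_m-u_n|$ and $\rho\equiv e^{-\Delta/2}$. Call the pair \emph{far} if $\Delta\ge1\vee4\log y$. Then $\rho\le e^{-1/2}$ and $\rho y^2\le1$. The covariance matrix of $(U(u_m),U(u_n))$ has largest eigenvalue $1+\rho$. Bounding the joint density accordingly and using \eqref{eq:mills}, we get for far pairs
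\begin{equation}\label{eq:far}
P(E_m\cap E_n)\le\sqrt{\frac{1+\rho}{1-\rho}}\ \Pb\Big(\frac x{\sqrt{1+\rho}}\Big)\Pb\Big(\frac y{\sqrt{1+\rho}}\Big)\le C\varepsilon_m\varepsilon_n.
\end{equation}
For an arbitrary pair, considering $U(u_m)+U(u_n)$ gives $P(E_m\cap E_n)\le\Pb(w)$, where $w>0$ and
\[
w^2=\frac{(x+y)^2}{2(1+\rho)}\ge x^2+\frac{y^2-x^2}4+\frac{x^2(1-\rho)}2.
\]
Since $1-\rho\ge(\Delta\wedge1)/3$, \eqref{eq:mills} yields
\begin{equation}\label{eq:near}
P(E_m\cap E_n)\le\varepsilon_m\alpha_{mn},\qquad
\alpha_{mn}\equiv\exp\Big(-\frac{y^2-x^2}8-\frac{x^2(\Delta\wedge1)}{12}\Big).
\end{equation}

Fix $m$, and let $s\in J_n$, so that $|s-u_m|\le\Delta+Cx^{-2}$. If $\Delta\le1$, then $y^2\le x^2(1+y^2-x^2)$ gives
\[
\alpha_{mn}/|J_n|\le Cy^2\alpha_{mn}\le Cx^2e^{-x^2|s-u_m|/12}.
\]
If $1<\Delta<4\log y$, then
\[
\alpha_{mn}/|J_n|\le Cy^2e^{-y^2/12}\le Cy^{-4}\le Ce^{-|s-u_m|}.
\]
Integrate these bounds over the disjoint intervals $J_n$. This shows that the sum of $\alpha_{mn}$, over those $n\in\cK$ with $z_n\ge z_m$ for which the pair is not far, is bounded uniformly in $m$. Together with \eqref{eq:far} and \eqref{eq:near}, for every finite $\cK'\subset\cK$,
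\[
\sum_{m,n\in\cK'}P(E_m\cap E_n)\le C\sum_{m\in\cK'}\varepsilon_m+C\Big(\sum_{m\in\cK'}\varepsilon_m\Big)^2.
\]
The Kochen--Stone lemma \cite{KS} states that, for events whose probabilities have a divergent sum, the probability that infinitely many occur is at least
\[
\limsup_{N\to\infty}\Big(\sum_{m\le N}P(E_m)\Big)^2\Big/\sum_{m,n\le N}P(E_m\cap E_n).
\]
Applied along $\cK$, it shows that $P(E_n\text{ i.o.})$ is positive, and hence equals $1$.
\end{proof}

Write $\xi_j\equiv\xi_{1j}$, $\xi_j'\equiv\xi_{2j}$, $\xi\equiv(\xi_j)_{j\ge1}$ and $\cF_k\equiv\sigma(\xi_1,\ldots,\xi_k)$. Define
\begin{equation}\label{eq:W}
W_k\equiv-\log P\big(X_1^k\preceq X_2^k\,\big|\,\xi\big),\qquad m_k\equiv EW_k,\qquad W_0\equiv0.
\end{equation}
In the iid case $W_k$ is a random walk. In general its increments depend on the whole past of the chain.

\begin{lemma}\label{lem:asip}
Under Assumption A, $c\le m_k-m_{k-1}\le C$. Moreover, there are an increasing bi-Lipschitz bijection $V$ of $[0,\infty)$ and, on an extension of the probability space, a standard Brownian motion $B$ with the following property. If $t_k\equiv V(m_k)$ and $e_k\equiv W_k-m_k-B(t_k)$, then
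\[
e_k=O(k^{2/5})\quad\text{a.s.},\qquad P(|e_k|>k^{2/5})=O(k^{-1/2}).
\]
In the iid case $m_k=\gamma k$ and $V(x)=\sigma^2x/\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: the increments.}
For $v\in[0,1]$ put $A_j(v)\equiv\{w;f_j(w)\ge f_j(v)\}$ and $S_j(v)\equiv\lambda(A_j(v))$. By \eqref{eq:A}, two independent uniform points give the same value of $f_j$ with probability at most $1-b$. Hence, by symmetry,
\begin{equation}\label{eq:ties}
\int_0^1(1-S_j(v))\,dv=\int_0^1\lambda\big(f_j>f_j(v)\big)\,dv\ge b/2.
\end{equation}
As in Section \ref{sec:I}, $\lambda(S_j\le y)\le y$. In particular, we need only consider paths $\omega=(\omega_j)_{j\ge1}$ with $S_j(\omega_j)>0$ for all $j$. For such a path let
\[
Y_j(\omega)\equiv-\log P\big(\xi_j'\in A_j(\omega_j)\,\big|\,\xi_i'\in A_i(\omega_i)\text{ for }1\le i<j\big).
\]
A function of a path is identified with the random variable obtained by evaluating it at $\xi$. Then $W_k=Y_1+\cdots+Y_k$. By \eqref{eq:A}, with $S_j=S_j(\omega_j)$,
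\begin{equation}\label{eq:Y}
e^{-Y_j}\ge bS_j,\qquad b(1-S_j)\le1-e^{-Y_j}\le b^{-1}(1-S_j).
\end{equation}
Thus $0\le Y_j\le CL_j$, where $L_j\equiv1-\log S_j(\omega_j)$. Since $g_j\le b^{-1}$, each conditional moment of $L_j$ given $\cF_{j-1}$ is bounded by a constant. Also, \eqref{eq:ties}, \eqref{eq:Y} and $g_j\ge b$ give $EY_j\ge b^3/2$. This proves the first assertion.

\emph{Step 2: loss of memory.}
Conditionally on $\xi_i'\in A_i(\omega_i)$ for $1\le i\le r$, the sequence $\xi_0',\ldots,\xi_r'$ is again a Markov chain. Its $i$th transition density is
\[
\tilde g_i(v,w)=\frac{g_i(v,w)\beta_i(w)}{\int g_i(v,\cdot)\beta_i\,d\lambda},
\]
where
\[
\beta_i(w)\equiv\ind_{A_i(\omega_i)}(w)\,P\big(\xi_l'\in A_l(\omega_l)\text{ for }i<l\le r\,\big|\,\xi_i'=w\big).
\]
It depends only on $\omega_i,\ldots,\omega_r$. By \eqref{eq:A}, the conditional probability in $\beta_i$ varies with $w$ by a factor of at most $b^{-2}$, and so
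\begin{equation}\label{eq:minor}
\tilde g_i(v,w)\ge b^2\frac{\beta_i(w)}{\int\beta_i\,d\lambda}\ge b^4\ind_{A_i(\omega_i)}(w).
\end{equation}
By the first inequality, each step contracts total variation distance by the factor $1-b^2$.

Take $r=j-1$, and let $\omega,\omega'$ agree in positions $j-l,\ldots,j$. The two conditioned chains have the same last $l$ transitions, so their laws at time $j-1$ are within $(1-b^2)^l$ in total variation. The numbers $e^{-Y_j(\omega)}/S_j(\omega_j)$ and $e^{-Y_j(\omega')}/S_j(\omega_j)$ are the integrals, against these two laws, of one function with values in $[b,b^{-1}]$. Therefore
\begin{equation}\label{eq:forget}
|Y_j(\omega)-Y_j(\omega')|\le b^{-2}(1-b^2)^l.
\end{equation}

Call a sequence of functions $Z_j=Z_j(\omega_1,\ldots,\omega_j)$ \emph{local} if there are $C$, $a\ge0$ and $\vartheta\in(0,1)$ such that $|Z_j|\le CL_j^a$, and $|Z_j(\omega)-Z_j(\omega')|\le C\vartheta^lL_j^a$ whenever $\omega,\omega'$ agree in positions $j-l,\ldots,j$. The sequence $(Y_j)$ is local, and so are sums and products of local sequences. Every local sequence satisfies, for some $\vartheta_1\in(0,1)$ and all values of $\xi_1,\ldots,\xi_k$,
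\begin{equation}\label{eq:mix}
|E(Z_j|\cF_k)-EZ_j|\le C\vartheta_1^{\,j-k},\qquad j>k.
\end{equation}
To see this, put $l\equiv\lfloor(j-k-1)/2\rfloor$ and replace the arguments of $Z_j$ before position $j-l$ by those of a fixed path. This changes $E(Z_j|\cF_k)$ by at most $C\vartheta^l$. The conditional expectation of the new function given $\cF_{j-l-1}$ is a uniformly bounded function of $\xi_{j-l-1}$. At least $l$ steps separate time $k$ from time $j-l-1$, and each contracts total variation by the factor $1-b$. So the oscillation of $E(Z_j|\cF_k)$ is at most $C\vartheta^l+C(1-b)^l$, which gives \eqref{eq:mix}.

\emph{Step 3: a martingale and its variance.}
Put
\[
R_k\equiv\sum_{j>k}\big[E(Y_j|\cF_k)-EY_j\big],\qquad N_k\equiv W_k-m_k+R_k.
\]
By \eqref{eq:mix}, $|R_k|\le C_0$ for a constant $C_0$. The sequence $(N_k)$ is a martingale with $N_0=0$ and differences
\[
D_k=Y_k-EY_k+R_k-R_{k-1}.
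\]
If $\omega,\omega'$ agree in positions $k-l,\ldots,k$, they give the same conditional law to the future of the chain. Summing \eqref{eq:forget} over $j>k$ then gives $|R_k(\omega)-R_k(\omega')|\le C(1-b^2)^l$. Consequently $(D_k)$ and $(D_k^2)$ are local. In particular $ED_k^4\le C$, and by \eqref{eq:mix} the covariance of $D_i^2$ and $D_j^2$ decays geometrically in $|i-j|$. With $v_k\equiv EN_k^2=\sum_{j\le k}ED_j^2$ we obtain
\begin{equation}\label{eq:qv}
E\Big(\sum_{j\le k}D_j^2-v_k\Big)^2\le Ck.
\end{equation}

Next we bound the growth of $v_k$ from below. By \eqref{eq:Y}, there is $\eta\in(0,1)$ such that $S_j>1-\eta$ implies $Y_j\le b^3/4$. Fix an integer $d$ with $db^3/4\ge2C_0+1$. Since $\lambda(S_j>1-\eta)\ge\eta$, the event that $S_j(\xi_j)>1-\eta$ for all $k<j\le k+d$ has probability at least $(b\eta)^d$. On this event $N_{k+d}-N_k\le-db^3/4+2C_0\le-1$. Hence
\[
(b\eta)^d\le v_{k+d}-v_k\le C,\qquad k\ge0.
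\]
Let $V$ interpolate linearly between the points $(m_{jd},v_{jd})$, $j\ge0$. Its slopes are bounded away from $0$ and $\infty$, and $t_k=V(m_k)=v_k+O(1)$. In the iid case $Y_j=-\log S(X_{1j})$ and $R_k=0$, so $m_k=\gamma k$, $v_k=\sigma^2k$ and $V(x)=\sigma^2x/\gamma$.

\emph{Step 4: embedding.}
The Skorokhod embedding for square integrable martingales \cite[Theorem A.1]{HH} provides a Brownian motion $B$, a filtration $(\mathcal{G}_k)$ and random times $0=T_0\le T_1\le\cdots$ such that $(B(T_k))_k$ has the law of $(N_k)_k$. Extending our probability space, we may assume that $N_k=B(T_k)$. The same theorem states that $T_k$ and $N_k$ are $\mathcal{G}_k$-measurable and that
\[
E(T_k-T_{k-1}|\mathcal{G}_{k-1})=E(D_k^2|\mathcal{G}_{k-1}),\qquad E(T_k-T_{k-1})^2\le C\,ED_k^4.
\]
So $T_k-\sum_{j\le k}D_j^2$ is a martingale whose differences have bounded second moments. With \eqref{eq:qv} this gives $E(T_k-t_k)^2\le Ck$, and hence
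\[
P(|T_k-t_k|>k^{3/4})\le Ck^{-1/2}.
\]
This bound is summable along the cubes. Since $(T_k)$ is nondecreasing and the gaps between cubes near $k$ are $O(k^{2/3})$, it follows that $T_k-t_k=O(k^{3/4})$ a.s. Finally, for every fixed $K$, the reflection principle gives
\begin{equation}\label{eq:incr}
P\Big(\sup_{t\ge0,\ |t-t_k|\le Kk^{3/4}}|B(t)-B(t_k)|>\tfrac12k^{2/5}\Big)\le C\exp(-ck^{1/20}),
\end{equation}
which is summable in $k$. As $e_k=B(T_k)-B(t_k)-R_k$, both bounds on $e_k$ follow.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main} (continuation)}
Write $x\equiv\log n$ and define
\[
z_{k,n}\equiv\frac{m_k-x}{\sqrt{V(x)}}.
\]
In the iid case this agrees with \eqref{eq:z}.

\emph{The probability of being a maximum.} We claim that
\begin{equation}\label{eq:clt}
\sup_{k\ge1}|p_{k,n}-\Phi(z_{k,n})|=O(x^{-1/10}).
\end{equation}
Let $G_n$ be the maximum of $n-1$ independent standard exponential variables, independent of the array. Then $E|G_n-x|\le C$ and
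\[
p_{k,n}=E(1-e^{-W_k})^{n-1}=P(W_k\ge G_n).
\]
Since $t_k\asymp k$, Lemma \ref{lem:asip} gives $P(W_k\ge w)=\Phi((m_k-w)/\sqrt{t_k})+O(k^{-1/10})$, uniformly in $w$. Therefore
\[
p_{k,n}=\Phi\big((m_k-x)/\sqrt{t_k}\big)+O(k^{-1/10}).
\]
If $|m_k-x|\le2x^{3/4}$, then $k\asymp x$ and $t_k/V(x)=1+O(x^{-1/4})$. As $\sup_z|\Phi(az)-\Phi(z)|\le C|a-1|$ for $a$ near $1$, the claimed bound holds for these $k$. For large $n$ this range contains integers $k_\pm$ with $m_{k_\pm}=x\pm x^{3/4}+O(1)$. At $k_-$ both $p_{k,n}$ and $\Phi(z_{k,n})$ are $O(x^{-1/10})$, and at $k_+$ both are $1-O(x^{-1/10})$. Both are nondecreasing in $k$, so \eqref{eq:clt} follows.

\emph{The critical number of coordinates.}
Let $\tau_k\equiv\min\{i\ge2;X_1^k\preceq X_i^k\}$ and $\tau_0\equiv2$. This sequence is nondecreasing, and $1\in\cP_{k,n}$ if and only if $\tau_k>n$. As in \cite{JZ}, given $\xi$ the variable $\tau_k-1$ is geometric, with success probability $e^{-W_k}$. The union bound and Markov's inequality give
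\[
P(\tau_k\le k^{-2}e^{W_k})\le k^{-2},\qquad P(\tau_k\ge k^2e^{W_k})\le2k^{-2}.
\]
By the Borel--Cantelli lemma and Lemma \ref{lem:asip},
\begin{equation}\label{eq:tau}
\log\tau_k=m_k+B(t_k)+O(k^{2/5})\quad\text{a.s.}
\end{equation}
In particular $M_n\equiv\max\{k\ge0;\tau_k\le n\}$ is a.s.\ finite and tends to infinity.

For $k=M_n$ we have $\log\tau_k\le x<\log\tau_{k+1}$. By \eqref{eq:incr} and \eqref{eq:tau}, a.s.,
\[
x=m_k+B(t_k)+O(k^{2/5}).
\]
Since $B(t_k)=O(k^{3/4})$ a.s., this implies $k\asymp x$ and $V(x)-t_k=O(k^{3/4})$. Another use of \eqref{eq:incr} gives $m_{M_n}-x=-B(V(x))+O(x^{2/5})$. Let $U$ be the Ornstein--Uhlenbeck process built from $-B$, and let $u_n\equiv\log V(\log n)$. We have shown that
\begin{equation}\label{eq:Zn}
z_{M_n,n}=U(u_n)+O(x^{-1/10})\quad\text{a.s.}
\end{equation}

\emph{Parts (a), (b) and (c).}
Put $z_n\equiv z_{k_n,n}$. Since $(m_k)$ is strictly increasing, $1\notin\cP_{k_n,n}$ if and only if $z_{M_n,n}\ge z_n$. The error in \eqref{eq:Zn} is $o(s_n^{-2})$. Hence, a.s., for all large $n$,
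\begin{equation}\label{eq:sandwich}
U(u_n)\ge z_n+s_n^{-2}\ \Longrightarrow\ 1\notin\cP_{k_n,n}\ \Longrightarrow\ U(u_n)\ge z_n-s_n^{-2}.
\end{equation}
We have $u_n=\chi(s_n)$ with $\chi(s)\equiv\log V(e^s)$. The derivative $e^sV'(e^s)/V(e^s)$ is bounded away from $0$ and $\infty$, so $\chi$ is a bi-Lipschitz bijection of $\mathbb{R}$. By \eqref{eq:clt},
\[
\Pb(z_n\pm s_n^{-2})=\Pb(z_n)+O(s_n^{-2})=1-p_n+O(s_n^{-2}).
\]
Parts 1 and 2 of Proposition \ref{prop:I} now show that the numbers $I_u(\Pb(z_n\pm s_n^{-2}))$, $I(\Pb(z_n))$ and $I(1-p_n)$ are all finite or all infinite. Applying Lemma \ref{lem:gauss} to both ends of \eqref{eq:sandwich} proves (a).

Likewise, $1\in\cP_{k_n,n}$ if and only if $-z_{M_n,n}>-z_n$. The same argument with $-U$, $-z_n$ and $p_n$ in place of $U$, $z_n$ and $1-p_n$ proves (b). Part (c) follows from \eqref{eq:clt} and the equivalences just obtained.

\emph{Part (d).}
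If $1\in\cQ_{k,n}\setminus\cP_{k,n}$ for some $n$, then $X_{\tau_k}^k=X_1^k$. Given $\xi=\omega$, the first $k$ steps of the chain in row $\tau_k$ have the conditioned law from Step 2 of Lemma \ref{lem:asip}, with $r=k$. By \eqref{eq:minor}, whatever the earlier steps were, the $i$th coordinate of that row strictly exceeds $f_i(\omega_i)$ with probability at least $b^4a_i(\omega_i)$, where $a_i(v)\equiv\lambda(f_i>f_i(v))$. By \eqref{eq:A} and \eqref{eq:ties}, $E(a_i(\xi_i)|\cF_{i-1})\ge b^2/2$. Therefore
\[
P(X_{\tau_k}^k=X_1^k)\le E\prod_{i=1}^k\big(1-b^4a_i(\xi_i)\big)\le(1-b^6/2)^k.
\]
This is summable in $k$. If $k_n\to\infty$, it follows that a.s.\ $\ind_{\cQ_{k_n,n}}(1)=\ind_{\cP_{k_n,n}}(1)$ for all large $n$. \qed

\section{Proof of Theorem \ref{thm:many}}\label{sec:proof2}
Identify $F$ with the corresponding probability measure. Let $\nu$ be a probability measure on $\mathbb{R}^2$ with density $w$ with respect to $F\otimes F$, and let $w_1,w_2$ be the densities of its marginals with respect to $F$. Write
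\[
H\equiv\int\log w\,d\nu,\qquad H_1\equiv\int\log w_1(x)\,d\nu(x,y),\qquad H_2\equiv\int\log w_2(y)\,d\nu(x,y)
\]
for the three relative entropies. They are nonnegative, and $H_1+H_2\le H$ because mutual information is nonnegative.

\begin{lemma}\label{lem:coupling}
Let $\theta\in(0,1]$ and $a\equiv1/c_\theta$. There is such a measure $\nu$, with $w(x,y)=0$ for $x>y$, that satisfies
\[
H_1\le\theta a,\qquad H_2\le a,\qquad H\le(1+\theta)a.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ctheta}, for every $t\in(0,1]$,
\begin{equation}\label{eq:kappa}
\kappa_+(t)\le a(\theta+t),\qquad\kappa_-(t)\le a(1+\theta t).
\end{equation}
Let $\nu_t^+$ and $\nu_t^-$ be the probability measures with the respective densities
\[
e^{\kappa_+(t)}S(x)^{t-1}\ind_{\{x\le y\}},\qquad e^{\kappa_-(t)}F(y)^{t-1}\ind_{\{x\le y\}}.
\]
Direct calculation gives
\begin{align*}
H_1&=\kappa_+(t)-t\kappa_+'(t),&H-H_1&=\kappa_+'(t)&&\text{for }\nu_t^+,\\
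H_2&=\kappa_-(t)-t\kappa_-'(t),&H-H_2&=\kappa_-'(t)&&\text{for }\nu_t^-.
\end{align*}
The functions $\kappa_\pm(t)-t\kappa_\pm'(t)$ are continuous on $(0,1]$ and tend to $0$ as $t\downarrow0$.

The measures $\nu_1^+$ and $\nu_1^-$ coincide and have $H=\kappa_+(1)\le(1+\theta)a$. If this measure also has $H_1\le\theta a$ and $H_2\le a$, we are done. If it has $H_1>\theta a$, choose $t$ for which $\nu_t^+$ has $H_1=\theta a$. Then \eqref{eq:kappa} gives $t\kappa_+'(t)=\kappa_+(t)-\theta a\le at$. Thus $H_2\le H-H_1\le a$, and $\nu_t^+$ is as required. In the remaining case, choose $t$ for which $\nu_t^-$ has $H_2=a$. Then $t\kappa_-'(t)=\kappa_-(t)-a\le\theta at$. Thus $H_1\le H-H_2\le\theta a$, and $\nu_t^-$ is as required.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:many} (continuation)}
For real $r,N\ge1$, let $\cD(k,r,N)$ be the event that $X_i^k\preceq X_l^k$ for some $i\le r$ and $l\le N$ with $i\ne l$. It increases with $r$ and $N$ and decreases with $k$. The inclusion $\{1,\ldots,r_n\}\subseteq\cP_{k_n,n}$ fails exactly on $\cD(k_n,r_n,n)$.

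\emph{Part (a).}
Let $t\in(0,1]$. Given $X_i^k$, the probability that another vector with index at most $N$ dominates it is at most
\[
1\wedge N\prod_{j\le k}S(X_{ij})\le N^t\prod_{j\le k}S(X_{ij})^t.
\]
A similar bound, with $r$ and $F$ in place of $N$ and $S$, results from conditioning on the dominating vector. Hence
\begin{equation}\label{eq:upper}
P(\cD(k,r,N))\le\big(rN^te^{-k\kappa_+(t)}\big)\wedge\big(Nr^te^{-k\kappa_-(t)}\big).
\end{equation}
Fix $\beta$ with $c_\theta<\beta<\liminf k_n/\log n$. By \eqref{eq:ctheta} there are $t\in(0,1]$ and $\theta'>\theta$ such that $\beta\kappa_+(t)>\theta'+t$ or $\beta\kappa_-(t)>1+\theta't$. By \eqref{eq:upper}, the probabilities of the events $\cD(k,e^{\theta'k/\beta},e^{k/\beta})$ are summable in $k$. So a.s.\ only finitely many of them occur. For large $n$ we have $n\le e^{k_n/\beta}$ and $r_n\le e^{\theta'k_n/\beta}$. Since $k_n\to\infty$, part (a) follows.

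\emph{Part (b).}
If $\theta=0$, then $c_0=1/\gamma$ and $z_{k_n,n}\le-c\sqrt{\log n}$ for large $n$. By Proposition \ref{prop:I} and Theorem \ref{thm:main}, a.s.\ $1\notin\cP_{k_n,n}$ for all large $n$.

Let $\theta>0$. Choose $\beta'$, $\beta$ and $\theta'$ such that
\[
\limsup k_n/\log n<\beta'<\beta<c_\theta,\qquad\theta\beta/c_\theta<\theta'<\theta.
\]
For the measure $\nu$ of Lemma \ref{lem:coupling} and a small $\eta>0$,
\begin{equation}\label{eq:strict}
H_1+\eta<\theta'/\beta,\qquad H_2+\eta<1/\beta,\qquad H+\eta<(1+\theta')/\beta.
\end{equation}
Extend $w,w_1,w_2$ to arguments $x,y\in\mathbb{R}^k$ by taking products over the coordinates. Let $\psi(x,y)\equiv w(x,y)$ on the set where
\[
w(x,y)\le e^{k(H+\eta)},\qquad w_1(x)\le e^{k(H_1+\eta)},\qquad w_2(y)\le e^{k(H_2+\eta)},
\]
and let $\psi\equiv0$ elsewhere. With $r\equiv\lceil e^{\theta'k/\beta}\rceil$ and $N\equiv\lceil e^{k/\beta}\rceil$, put
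\[
Z_k\equiv\frac1{rN}\sum_{i=1}^r\sum_{l=r+1}^{r+N}\psi(X_i^k,X_l^k).
\]
Then $Z_k>0$ implies $\cD(k,r,r+N)$. The mean $EZ_k$ is the $\nu^{\otimes k}$-probability of the above set, and it tends to $1$ by the law of large numbers.

The variable $\psi(X_i^k,X_l^k)$ has mean at most $1$ and is bounded by $e^{k(H+\eta)}$. Its conditional expectations given $X_i^k$ and given $X_l^k$ are bounded by $e^{k(H_1+\eta)}$ and $e^{k(H_2+\eta)}$, respectively. Terms of $Z_k$ with no common index are independent. Therefore
\[
\operatorname{Var}Z_k\le\frac{e^{k(H+\eta)}}{rN}+\frac{e^{k(H_1+\eta)}}r+\frac{e^{k(H_2+\eta)}}N.
\]
By \eqref{eq:strict} this is exponentially small in $k$. Chebyshev's inequality and the Borel--Cantelli lemma show that a.s.\ $\cD(k,r,r+N)$ occurs for all large $k$.

Finally, take $k=\lceil\beta'\log n\rceil$. For large $n$ we have $k\ge k_n$, $r\le r_n$ and $r+N\le n$. Hence a.s.\ $\cD(k_n,r_n,n)$ occurs for all large $n$. \qed

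\end{document}
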